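# The Limit of the Stochastic Steepest Descent Method: A Median in Every Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic steepest descent method (SSD) of Chada and Herbert replaces a stochastic gradient by a unit direction of steepest descent, and it need not approach a minimizer. We determine what it does approach when the cost is a power of the distance to a random target. In a Hilbert space the answer is the geometric median. In a Banach space it is in general a different point, at which the unit vectors towards the data average to zero. We show that such points exist for every Radon law on every Banach space, that they form a set isometric to a compact interval, and that the SSD approaches this set in norm almost surely. No smoothness, reflexivity or moment assumption is needed. Under two nondegeneracy conditions we find the exact order of the expected error. For Gaussian data this gives the Monte Carlo rate in every Banach space.

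## 1. Introduction

Let $\mathcal X$ be a real Banach space, $(\Omega,\mathcal F,\mathbb P)$ a probability space, and $a\colon\Omega\to\mathcal X$ a strongly measurable random variable with law $\mu$. For $p\ge1$ consider

$$\mathcal J(u)=\mathbb E[j(\cdot,u)],\qquad j(\xi,u)=\tfrac1p\|u-a(\xi)\|^p. \tag{1.1}$$

The SSD of Chada and Herbert [6] draws a sample, minimizes the derivative of the sampled cost over the unit ball, and steps in the resulting direction. For (1.1), with samples $a_n$ and step sizes $t_n>0$, it reads

$$u_{n+1}=u_n+t_n\frac{a_n-u_n}{\|a_n-u_n\|}. \tag{1.2}$$

The first application in [6] has this form, and so does the $p$-Laplace application when the data vanish on the boundary.

The theorem of [6] assumes that the iterates are bounded and that the expected slope $\mathcal K_n$ of $\mathcal J$ along the $n$-th step is nonpositive. It concludes that $\mathcal J(u_n)$ converges and $\liminf(-\mathcal K_n)=0$. In their first experiment the authors see the iterates settle away from the minimizer. This suggests our question: *where do the iterates go?*

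In a Hilbert space, (1.2) is stochastic gradient descent for $\mathbb E\|u-a\|$. In other spaces the unit vector $x/\|x\|$ does not represent the derivative of the norm, so that interpretation is lost. The natural candidates for a limit are the points of

$$M=\Big\{m\in\mathcal X:\ \Big\|\int_{a\ne m}\frac{a-m}{\|a-m\|}\,d\mu(a)\Big\|\le\mu(\{m\})\Big\}, \tag{1.3}$$

which we call *balance points*. It is not evident that they exist, that they are unique, or that they attract the iterates.

### 1.1. Literature review

The closest work concerns (1.2) in separable Hilbert spaces. Cardot, Cénac and Zitt [5] prove almost sure convergence to the geometric median. They assume that $\mu$ is not carried by a line and satisfies an anti-concentration condition. For $t_n=cn^{-\gamma}$ with $1/2<\gamma<1$, the exact order $\sqrt{t_n}$ of the error is found in [4], and in all higher moments in [11], under uniform bounds on $\mathbb E\|a-h\|^{-2}$. There are versions on Riemannian manifolds [1] and in Hadamard spaces [2, 18]. All of these proofs use a convex potential and Hilbert-like geometry.

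Garg et al. [10] study a related iteration on $\mathbb R^d$ as a voting procedure. For $\ell_p$ distances they obtain convergence when steps are measured in the dual norm, which again yields a subgradient method. Our setting, where the two norms coincide, is covered there only for $p=2$.

The geometric median of a Banach space, the minimizer of the expected distance, is studied in [13, 16]. Its first-order condition, and the associated spatial distribution [7], take values in $\mathcal X^*$. In every non-Euclidean normed space of finite dimension at least three, it can lie outside the convex hull of the data [17]. Balance points never do. We have not found a study of (1.3), or a convergence theorem for (1.2), for non-Euclidean norms.

We use several known ideas. The algebra in Lemma 3.1 is that of the Dunkl–Williams and Maligranda inequalities [9, 15], and we claim no novelty for it. We pass to limiting trajectories as in the ODE method [3], differentiate norms as Kato does [12], and use the observation of Dafermos and Slemrod [8] that contractions act isometrically on limit sets.

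### 1.2. Main Theorem

**Theorem.** *Let $\mathcal X$ and $\mu$ be as above, let $u_1\in\mathcal X$, and let the $a_n$ be independent with law $\mu$.*

**(a)** *The set $M$ is nonempty, lies in the closed convex hull of $\operatorname{supp}\mu$, and is isometric to a compact interval. It is a single point unless an open slab separates $\mu$ into two parts of mass $1/2$.*

**(b)** *If $(t_n)\in\ell^2\setminus\ell^1$, then $\operatorname{dist}(u_n,M)\to0$ almost surely. If $M$ is a point, or $\mathcal X$ is strictly convex or finite-dimensional, then $u_n$ converges in norm almost surely. In general it need not converge.*

**(c)** *Let $m\in M$ satisfy $\mathbb E\|a-m\|^{-1}<\infty$, and suppose that no functional $\phi$ of norm one has $|\phi(a-m)|=\|a-m\|$ almost surely. Let $t_n=cn^{-\gamma}$, where either $0<\gamma<1$, or $\gamma=1$ and $c$ is large enough. Then, with $k_n=\lceil 1/t_n\rceil$,*

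$$\mathbb E\|u_n-m\|\ \asymp\ \mathbb E\Big\|\frac1{k_n}\sum_{i=1}^{k_n}\frac{a_i-m}{\|a_i-m\|}\Big\|\qquad(n\to\infty).$$

We also obtain the following.

- Boundedness of the iterates is proved rather than assumed, and $\mathcal K_n$ may be positive.
- The first assertion of (b) holds for stationary ergodic samples when $t_n=c/n$.
- The error in (c) has order $\sqrt{t_n}$ in spaces of type 2, and for Gaussian data in every Banach space.

In Hilbert spaces, (b) removes both distributional assumptions of [5].

### 1.3. Outline

Section 2 gives the definitions. Section 3 proves the structure, convergence and rate results. Section 4 treats four applications, the last of which is the counterexample in (b). They are solved exactly, so we report no simulations. Section 5 concludes.

## 2. Background material

The law $\mu$ has separable support, so we may assume that $\mathcal X$ is separable. Vector integrals are Bochner integrals. A functional $\phi\in\mathcal X^*$ *norms* $x$ if $\|\phi\|=1$ and $\phi(x)=\|x\|$.

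**Definition 2.1 (Signs).** Put $s(x)=x/\|x\|$ for $x\neq0$, and $s(0)=0$. A *sign* of $x$ is a vector $\sigma$ with $\|\sigma\|\le1$ and $\|x\|\sigma=x$. A *sign field at $z$* is a map $a\mapsto\sigma(a)$ such that $\sigma(a)$ is a sign of $a-z$.

Let $V(z)=\int s(a-z)\,d\mu(a)$. The integrals of sign fields at $z$ fill the closed ball with centre $V(z)$ and radius $\mu(\{z\})$. Hence $m\in M$ exactly when some sign field at $m$ has integral zero. We call such a field *balanced*.

For $u\ne a$, the one-sided derivative of $j$ in a direction $v$ with $\|v\|\le1$ is at least $-\|u-a\|^{p-1}$, with equality for $v=s(a-u)$. Any minimizing $v$ has $\phi(v)=1$ for every $\phi$ norming $a-u$. So $s(a-u)$ is the only direction of steepest descent if $\mathcal X$ is strictly convex. In other spaces we always select this one.

**Algorithm 1 (SSD for (1.1)).** Fix $u_1\in\mathcal X$. For $n=1,2,\dots$:

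1. Draw $a_n$.
2. Set $v_n=s(a_n-u_n)$.
3. Set $u_{n+1}=u_n+t_nv_n$.

The algorithm does not depend on $p$, and it makes sense even if $\mathcal J$ is infinite. Put $\tau_n=\sum_{k<n}t_k$, and let $\bar a(t)=a_n$ for $\tau_n\le t<\tau_{n+1}$.

**Definition 2.2 (Equidistribution).** Let $t_n\to0$ and $\sum t_n=\infty$. A sequence $(a_n)$ is *equidistributed* if, for every $T>0$, the measures $T^{-1}\int_t^{t+T}\delta_{\bar a(\tau)}\,d\tau$ converge weakly to $\mu$ as $t\to\infty$.

**Definition 2.3 (Regular balance point).** A point $m\in M$ is *regular* if

$$w:=\mathbb E\frac1{\|a-m\|}<\infty,\qquad \kappa:=\min_{\|\phi\|\le1}\mathbb E\,\frac{1-|\phi(s(a-m))|}{1+\|a-m\|}>0 .$$

The minimum exists by dominated convergence, since the dual ball is weak-$*$ compact and metrizable. Thus regularity is precisely the hypothesis of (c). In a strictly convex space, and given $w<\infty$, the condition $\kappa>0$ says that $\mu$ is not carried by a line.

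For regular $m$ and independent samples, the vectors $\zeta_i=s(a_i-m)$ are independent, centred and of norm one. Set

$$\rho(k)=k^{-1}\,\mathbb E\|\zeta_1+\dots+\zeta_k\|.$$

By Jensen's inequality, $\rho(k)$ is nonincreasing and $k\rho(k)$ is nondecreasing. Hence

$$\tfrac kl\,\rho(k)\le\rho(l)\le\rho(k)\quad(k\le l),\qquad \rho(k)\ge\tfrac1k. \tag{2.1}$$

The law of large numbers in Banach spaces gives $\rho(k)\to0$. If $\mathcal X$ has Rademacher type $q$, then $\rho(k)=O(k^{1/q-1})$; see [14]. The scalar central limit theorem shows that always $\rho(k)\ge ck^{-1/2}$ for some $c>0$.

## 3. Theory

In place of a convex potential we use the accretivity of the sign map, together with its case of equality.

**Lemma 3.1.** *If $\sigma,\sigma'$ are signs of $x,y$, then*

$$(\|x\|+\|y\|)(\sigma-\sigma')=2(x-y)-(\|x\|-\|y\|)(\sigma+\sigma'). \tag{3.1}$$

*Let $\sigma_0,\sigma_1$ be sign fields at $z_0\ne z_1$, and let $\phi$ norm $z_1-z_0$. Then*

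$$\phi\Big(\int\sigma_1\,d\mu-\int\sigma_0\,d\mu\Big)\le0 .$$

*If equality holds, then for $\mu$-almost every $a$ there is $\varepsilon(a)\in\{-1,1\}$ with*

$$\phi(\sigma_0(a))=\phi(\sigma_1(a))=\varepsilon(a),\qquad \|a-z_0\|-\|a-z_1\|=\varepsilon(a)\|z_1-z_0\|, \tag{3.2}$$

*and consequently*

$$\big|\,\|a-z_0\|-\|a-z_1\|\,\big|=\|z_1-z_0\|\quad\text{for every }a\in\operatorname{supp}\mu. \tag{3.3}$$

*Proof.* Substituting $x=\|x\|\sigma$ and $y=\|y\|\sigma'$ gives (3.1). Take $x=a-z_0$ and $y=a-z_1$, and apply $\phi$. The right side becomes

$$2\|z_1-z_0\|-(\|x\|-\|y\|)\,\phi(\sigma_0(a)+\sigma_1(a)).$$

By the triangle inequality this is nonnegative, and it vanishes only when (3.2) holds. So $\phi(\sigma_0-\sigma_1)\ge0$ pointwise, and we integrate. Finally, (3.3) follows from (3.2) by continuity in $a$. ∎

The next result describes $M$. That $M$ is nonempty will follow from Theorem 3.4.

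**Proposition 3.2.**

1. *$M$ is closed and lies in the closed convex hull of $\operatorname{supp}\mu$.*
2. *If $\mu\{\|a-z\|\le r\}\ge1-\alpha$ with $\alpha<1/2$, then $\|m-z\|\le r/(1-2\alpha)$ for all $m\in M$.*
3. *If $m_0\ne m_1$ are in $M$ and $\phi$ norms $m_1-m_0$, then $\mu\{\phi\le\phi(m_0)\}=\mu\{\phi\ge\phi(m_1)\}=1/2$. If moreover $\mathcal X$ is strictly convex, then $\mu$ is carried by a line.*
4. *If $M$ is nonempty, it is isometric to a compact interval.*

*Proof.* (1) Let $m_k\in M$ converge to $m$, with balanced fields $\sigma_k$. Then $\|\int_{a\ne m}\sigma_k\,d\mu\|\le\mu(\{m\})$, and $\sigma_k(a)\to s(a-m)$ for $a\ne m$. Hence $m\in M$.

If $z$ is outside the closed convex hull, some functional $\psi$ has $\psi(a-z)>0$ on the support. Then $V(z)\ne0$ while $\mu(\{z\})=0$, so $z\notin M$.

(2) Suppose $R=\|m-z\|>r$, and let $\phi$ norm $z-m$. On the ball we have $\phi(s(a-m))\ge(R-r)/(R+r)$. Balance gives $(1-\alpha)(R-r)\le\alpha(R+r)$, which is the claim.

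(3) Apply Lemma 3.1 to balanced fields $\sigma_0,\sigma_1$ at $m_0,m_1$. Equality holds, and $\int\varepsilon\,d\mu=0$, so each value of $\varepsilon$ has probability $1/2$. By (3.2),

$$\phi(a-m_1)=\|a-m_1\|\ \text{ if }\varepsilon(a)=1,\qquad \phi(m_0-a)=\|m_0-a\|\ \text{ if }\varepsilon(a)=-1. \tag{3.4}$$

This gives the two half-spaces. Strict convexity forces $\varepsilon\sigma_0=s(m_1-m_0)$ almost everywhere, so $\mu$ is carried by a line.

(4) Fix $a_*\in\operatorname{supp}\mu$. By (3.3), the map $m\mapsto\|a_*-m\|$ embeds $M$ isometrically in $\mathbb R$. By (1) and (2) its image is compact. It remains to show that the image is convex.

Keep the notation of (3) and fix $\theta\in(0,1)$. Put $d=\|m_1-m_0\|$, $r_i(a)=\|a-m_i\|$ and $r=(1-\theta)r_0+\theta r_1$. Both $1/r$ and $\|a\|/r$ are bounded. Let $\nu$ be the probability measure proportional to $r^{-1}\mu$, and let $m=\int a\,d\nu$.

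Almost everywhere, $a-m_0=(r+\theta d\varepsilon)\sigma_0$ and $a-m_1=(r-(1-\theta)d\varepsilon)\sigma_1$. Since $\int r\sigma_i\,d\nu=0$, we obtain

$$m-m_0=\theta d\int\varepsilon\sigma_0\,d\nu,\qquad m_1-m=(1-\theta)d\int\varepsilon\sigma_1\,d\nu. \tag{3.5}$$

Thus $\|a-m\|$ is within $\theta d$ of $r_0(a)$ and within $(1-\theta)d$ of $r_1(a)$. On the support $|r_0-r_1|=d$, so there $\|a-m\|=r(a)$. Therefore $V(m)=\int(a-m)r^{-1}d\mu=0$, and $\|a_*-m\|=(1-\theta)r_0(a_*)+\theta r_1(a_*)$. ∎

In particular, for any norm, there is at most one balance point if the support is connected or if $\mu$ is uniform on an odd number of points.

Randomness enters the convergence theorem only through the following lemma.

**Lemma 3.3.** *Samples with law $\mu$ are almost surely equidistributed in each of these cases:*

1. *they are independent and $(t_n)\in\ell^2\setminus\ell^1$;*
2. *they are stationary and ergodic, and $t_n=c/n$.*

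*Proof.* Weak convergence on a separable metric space is determined by countably many bounded continuous functions. So it suffices to treat one such $f$, with $\int f\,d\mu=0$.

In case 1 the series $\sum t_nf(a_n)$ converges almost surely. In case 2, Birkhoff's theorem gives $\sum_{k\le n}f(a_k)=o(n)$. Summation by parts then gives $\sum_{n\le k<l}t_kf(a_k)=o(1)(1+\tau_l-\tau_n)$ as $n\to\infty$, uniformly in $l$. ∎

**Theorem 3.4.** *The set $M$ is nonempty. For every equidistributed sequence, the iterates of Algorithm 1 satisfy $\operatorname{dist}(u_n,M)\to0$.*

*Proof.* Equidistributed sequences exist by Lemma 3.3. Fix one, and let $u(t)$ be the piecewise affine path with $u(\tau_n)=u_n$, extended by $u_1$ for $t<0$. It is 1-Lipschitz.

*Step 1: the iterates are relatively compact.* We use an elementary fact. Let $f\ge0$ be 1-Lipschitz and let $b,c,T>0$. If, for all large $t$, $f(t)\ge b$ implies $f(t+T)\le f(t)-c$, then $\limsup f\le b+2T$.

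Let $F$ be a finite-dimensional subspace and $d=\operatorname{dist}(\cdot,F)$. Step $n$ increases $d$ by at most $t_n$. If $d(a_n)<\eta$, $d(u_n)\ge2\eta$ and $t_n\le\eta$, then $u_{n+1}$ lies on the segment $[u_n,a_n]$. By convexity,

$$d(u_{n+1})\le d(u_n)-t_n\frac{d(u_n)-\eta}{\|a_n-u_n\|}. \tag{3.6}$$

Choose $R$ with $\mu\{\|a\|<R\}>0.9$. First take $F=\{0\}$, $\eta=T=R$ and $b=5R$. If $\|u(t)\|\ge b$, then $\|u\|\ge4R$ on $[t,t+T]$. For large $t$, steps with $\|a_n\|<R$ occupy at least nine tenths of this window, by the portmanteau theorem. By (3.6) each lowers the norm by at least $3t_n/5$. The incomplete steps at the ends contribute $o(1)$. Hence $(u_n)$ is bounded.

Now put $B=R+\sup\|u_n\|$ and fix $\eta\in(0,B)$. Choose $F$ with $\mu\{d<\eta\}>1-\eta/(4B)$, and take $T=\eta$ and $b=3\eta$. Consider a late window with $d(u(t))\ge b$. Only steps with $d(a_n)\ge\eta$ can increase $d$, and they occupy a fraction at most $\eta/(4B)$. Steps with $d(a_n)<\eta$ and $\|a_n\|<R$ occupy at least half of the window, and each lowers $d$ by at least $t_n\eta/B$. Hence $\limsup d(u_n)\le5\eta$. As $\eta$ is arbitrary, the bounded sequence $(u_n)$ is totally bounded.

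*Step 2: limiting trajectories.* Let $\mathcal T$ be the set of locally uniform limits $x\colon\mathbb R\to\mathcal X$ of shifts $u(\theta_i+\cdot)$ with $\theta_i\to\infty$. By Step 1 and the Arzelà–Ascoli theorem, $\mathcal T$ is nonempty, compact and invariant under shifts. Every cluster point of $(u_n)$ equals $x(0)$ for some $x\in\mathcal T$.

Let $\bar u=u_n$ on $[\tau_n,\tau_{n+1})$. For a bounded Lipschitz function $H$ with values in $\mathbb R$ or $\mathcal X$, and $r<t$,

$$\int_r^tH\big(\bar a(\theta_i+\tau)-\bar u(\theta_i+\tau)\big)\,d\tau\ \longrightarrow\ \int_r^t\!\!\int H(a-x(\tau))\,d\mu(a)\,d\tau .$$

To see this, approximate $x$ uniformly by a step function and use equidistribution on each piece. Weak convergence applies to bounded continuous vector-valued integrands by Skorokhod's representation theorem.

Apply this to $s_\delta(z)=z/\max(\|z\|,\delta)$ and $\chi_\delta(z)=(1-\|z\|/\delta)_+$, which satisfy $\|s-s_\delta\|\le\chi_\delta$. Since $u'=s(\bar a-\bar u)$ almost everywhere, letting $i\to\infty$ and then $\delta\to0$ gives

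$$\Big\|x(t)-x(r)-\int_r^tV(x(\tau))\,d\tau\Big\|\le\int_r^t\mu(\{x(\tau)\})\,d\tau. \tag{3.7}$$

We check that $x$ is differentiable almost everywhere, which is not automatic in a general Banach space. Let $t$ be a Lebesgue point of both integrands in (3.7). If $x(t)$ is not an atom of $\mu$, then (3.7) gives $x'(t)=V(x(t))$. There are countably many atoms $z$, and almost every point of $\{x=z\}$ is a density point, where the Lipschitz path $x$ has derivative zero. So $x'$ exists almost everywhere, and by (3.7),

$$x'(t)\text{ is the integral of a sign field at }x(t),\quad\text{for almost every }t. \tag{3.8}$$

A constant path satisfies (3.8) exactly when its value lies in $M$.

*Step 3: contraction.* Let $x,y$ be Lipschitz paths satisfying (3.8). Consider a time $t$ at which (3.8) holds for both and $\|x-y\|$ is differentiable. If $x(t)=y(t)$, its derivative is zero. Otherwise let $\phi$ norm $x(t)-y(t)$. The function $\|x-y\|-\phi(x-y)$ has a minimum at $t$, so Lemma 3.1 gives

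$$\tfrac{d}{dt}\|x-y\|=\phi(x'-y')\le0 .$$

Thus $\|x-y\|$ is nonincreasing. If it equals a constant $c>0$, then (3.3) and continuity in $t$ give

$$\big|\,\|a-x(t)\|-\|a-y(t)\|\,\big|=c\qquad\text{for all }t\text{ and all }a\in\operatorname{supp}\mu. \tag{3.9}$$

*Step 4: conclusion.* Let $x\in\mathcal T$, and let $y\in\mathcal T$ be a limit of shifts $x(\theta_i+\cdot)$ with $\theta_i\to\infty$. For $h>0$, the quantity $\|x(t+h)-x(t)\|$ decreases to a limit $c(h)$. Hence $\|y(t+h)-y(t)\|=c(h)$ for all $t$.

Suppose $c(h)>0$. Fix $a\in\operatorname{supp}\mu$ and put $g(t)=\|a-y(t)\|$. By (3.9), $g(t+h)-g(t)=\pm c(h)$, and the sign is constant by continuity. This is impossible because $g$ is bounded. So $y$ is constant, and its value lies in $M$. In particular $M\ne\emptyset$.

By Step 3, $\operatorname{dist}(x(t),M)$ is nonincreasing, and we have just shown that it tends to zero. Dini's theorem gives $\sup_{x\in\mathcal T}\operatorname{dist}(x(t),M)\to0$. By shift invariance this supremum does not depend on $t$, so it is zero. Thus all cluster points of the relatively compact sequence $(u_n)$ lie in $M$. ∎

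When $M$ is a nontrivial arc, it remains to exclude a slow drift along it.

**Theorem 3.5.** *Let the samples be independent and $(t_n)\in\ell^2\setminus\ell^1$. If $\mathcal X$ is strictly convex, or $\operatorname{supp}\mu$ spans a finite-dimensional space, then $u_n$ converges almost surely to a point of $M$.*

*Proof.* We may assume that $M$ has endpoints $m_0\ne m_1$. By Proposition 3.2, in both cases the affine hull $A$ of the support is finite-dimensional and contains $M$. Use the notation of the proof of that proposition. Let $L=A-m_0$, and consider the convex cone

$$C=\{x\in L:\phi(x)=\|x\|\}.$$

Then $\varepsilon\sigma_i\in C$ almost everywhere; at an atom $m_i$, balance shows that $\sigma_i(m_i)\in L$. Every $m\in M\setminus\{m_0,m_1\}$ is given by (3.5) for some $\theta$. In particular $\phi$ is injective on $M$.

For such $m$, the vector $m-m_0$ is interior to $C$ in $L$. Otherwise some nonzero functional $\psi$ on $L$ would be nonnegative on $C$ and vanish at $m-m_0$. By (3.5), $\psi(\sigma_0)=0$ almost everywhere, which forces $\psi=0$. The same argument applies to $m_1-m$. So $m$ is interior, relative to $A$, to

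$$D=(m_0+C)\cap(m_1-C).$$

By (3.4), almost every $a$ satisfies $\phi(a-z)=\varepsilon(a)\|a-z\|$ for all $z\in D$.

Let $z_n\in A$ be a nearest point to $u_n$. By Theorem 3.4, $h_n=\|u_n-z_n\|\to0$. Fix a nondegenerate compact interval $I\subset(\phi(m_0),\phi(m_1))$. If $n$ is large and $\phi(u_n)\in I$, then $z_n\in D$ by compactness of $M$. Also $\lambda_n=t_n/\|a_n-u_n\|\le1$ by (3.4). For these $n$ we have $h_{n+1}=(1-\lambda_n)h_n$, and

$$|\phi(u_{n+1}-u_n)-t_n\varepsilon(a_n)|\le2\lambda_nh_n=2(h_n-h_{n+1}).$$

The series $\sum t_n\varepsilon(a_n)$ converges almost surely, and the right side telescopes during each stay in $I$. Hence $\phi(u_n)$ crosses $I$ only finitely often. Since $I$ is arbitrary, $\phi(u_n)$ converges. By injectivity of $\phi$ on $M$, so does $u_n$. ∎

We turn to the rate. For a nonsmooth norm a single step need not be a strict contraction, so we work with blocks of steps and choose the norming functional only at the end of each block.

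**Theorem 3.6.** *Let $m$ be a regular balance point and let the samples be independent. Suppose that $t_n\downarrow0$ and that $1/t_{n+1}-1/t_n\le\kappa/512$ for large $n$. Put $\rho_n=\rho(\lceil1/t_n\rceil)$. Then $M=\{m\}$, and there are constants $c,C>0$ such that, for all large $n$,*

$$c\,\rho_n\le\mathbb E\|u_n-m\|\le C\rho_n .$$

*Proof.* A second balance point would give $\kappa=0$ by (3.2). Translate so that $m=0$.

*Step 1: blocks.* Let $T=\min\{1/2,1/(32w)\}$. Call $[n,l)$ a *block* if $T\le\tau_l-\tau_n\le2T$. The hypothesis implies $\sum t_n=\infty$, so every large index begins a block and ends a block. We consider only blocks with $n$ large. From $t_k/t_{k+1}\le1+\kappa t_k/512$ and (2.1),

$$1\le t_n/t_l\le e^{\kappa T/256},\qquad 1\le\rho_n/\rho_l\le e^{\kappa T/256}+t_n. \tag{3.10}$$

For $n\le k\le l$ put $S_k=\sum_{n\le i<k}t_i\zeta_i$. By Jensen's inequality, the expected norm of a sum of independent centred vectors is nondecreasing in each nonnegative coefficient. So $\mathbb E\|S_l\|$ lies between $t_l(l-n)\rho(l-n)$ and $t_n(l-n)\rho(l-n)$. Since $l-n\asymp1/t_n$, (2.1) gives

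$$\mathbb E\|S_l\|\asymp\rho_n,\qquad t_n=O(\rho_n). \tag{3.11}$$

*Step 2: the lower bound.* By (3.1), $\|v_k-\zeta_k\|\le4\|u_k\|/\|a_k\|$. Independence gives $\mathbb E\|v_k-\zeta_k\|\le4w\,\mathbb E\|u_k\|$. Put $U=\max_{n\le k\le l}\mathbb E\|u_k\|$ and $g=\mathbb E\|u_n+S_l\|$. Then

$$\mathbb E\|u_k-u_n-S_k\|\le8wTU\le U/4,\qquad \mathbb E\|u_n+S_k\|\le g .$$

Hence $U\le4g/3$ and $\mathbb E\|u_l\|\ge2g/3$. Also $\mathbb E\|S_l\|\le g+\mathbb E\|u_n\|\le2g$. Therefore

$$\mathbb E\|u_l\|\ge\tfrac13\mathbb E\|S_l\|,\qquad U\le\tfrac43\big(\mathbb E\|u_n\|+\mathbb E\|S_l\|\big).$$

The first inequality proves the lower bound. By the second, it suffices to prove the upper bound at the endpoints of one sequence of consecutive blocks.

*Step 3: removing the noise.* Put $z_k=u_k-S_k$ and $\lambda_k=2t_k/(\|a_k-u_k\|+\|a_k\|)$. By (3.1),

$$t_k(v_k-\zeta_k)=\lambda_k\big(-u_k+\|u_k\|b_k\big),\qquad b_k=\theta_k\frac{v_k+\zeta_k}2,$$

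for some $\theta_k\in[-1,1]$. Consequently

$$z_{k+1}=(1-\lambda_k)z_k+\lambda_k\|z_k\|b_k+r_k,\qquad \|r_k\|\le2\lambda_k\|S_k\|\le\frac{4t_k\|S_k\|}{\|a_k\|}. \tag{3.12}$$

If $\lambda_k\le1$, then $\|z_{k+1}\|\le\|z_k\|+\|r_k\|$. If $\lambda_k>1$, then $\|a_k\|<2t_k$, so $\|z_{k+1}-z_k\|\le2t_k\le4t_k^2/\|a_k\|$. In all cases,

$$\max_{n\le k\le l}\|z_k\|\le\|u_n\|+R,\qquad R=\sum_{n\le k<l}\frac{4t_k}{\|a_k\|}\big(\|S_k\|+t_k\big). \tag{3.13}$$

Since $a_k$ is independent of $S_k$, (3.11) gives $\mathbb ER=O(\rho_n)$.

*Step 4: strict contraction.* Let $\mathcal G$ be the event that

$$\sum_{n\le k<l}\frac{2t_k}{\|a_k\|}\le\frac12\qquad\text{and}\qquad\min_{\|\phi\|\le1}\sum_{n\le k<l}t_k\frac{1-|\phi(\zeta_k)|}{1+\|a_k\|}\ge\frac{\kappa T}2 .$$

The first condition fails with probability at most $1/4$, by Markov's inequality.

The second fails with probability $o(1)$. Indeed, the fractions in it are independent copies of a bounded random element of the separable space $C(K)$, where $K$ is the weak-$*$ dual ball. Approximate this element in mean by a simple one and use $\sum_{n\le k<l}t_k^2\to0$. It follows that the weighted sum differs from its expectation by $o(1)$ in mean, uniformly in $\phi$. That expectation is at least $\kappa T$. Hence $\mathbb P(\mathcal G)\ge1/2$ for large $n$.

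On $\mathcal G$, the products $\pi_k=\prod_{k<i<l}(1-\lambda_i)$ lie in $[1/2,1]$, and $\pi_{n-1}+\sum_{n\le k<l}\pi_k\lambda_k=1$. Since $\|u_k\|\le\|u_n\|+1$,

$$\lambda_k\ge\frac{t_k}{(1+\|a_k\|)(1+\|u_n\|)} .$$

Let $\phi$ norm $z_l$, and note that $|\phi(b_k)|\le1-\frac12(1-|\phi(\zeta_k)|)$. Iterate (3.12), apply $\phi$, and use (3.13). On $\mathcal G$ this gives

$$\|z_l\|\le(\|u_n\|+R)\Big(1-\frac12\sum_{n\le k<l}\pi_k\lambda_k\big(1-|\phi(\zeta_k)|\big)\Big)+R\le\|u_n\|+2R-\frac{\kappa T}8\,\frac{\|u_n\|}{1+\|u_n\|}.$$

Put $W=2R+\|S_l\|$ and $\Delta=\|u_l\|-\|u_n\|$. Using (3.13) off $\mathcal G$, we obtain

$$\Delta\le W-\frac{\kappa T}8\,\frac{\|u_n\|}{1+\|u_n\|}\mathbf 1_{\mathcal G},\qquad|\Delta|\le1. \tag{3.14}$$

Here $W$ and $\mathcal G$ are independent of $u_n$, and $\mathbb EW=O(\rho_n)$.

*Step 5: the upper bound.* We use two elementary inequalities:

$$e^\Delta\le1+\tfrac12\Delta+\tfrac32\Delta_+\quad(|\Delta|\le1),\qquad \frac{xe^x}{1+x}\ge\frac{e^x-1}2\quad(x\ge0).$$

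Let $Y_n=\mathbb E(e^{\|u_n\|}-1)$, which is finite because the steps are bounded. By (3.14),

$$Y_l\le\Big(1-\frac{\kappa T}{64}+O(\rho_n)\Big)Y_n+O(\rho_n).$$

As $\rho_n\to0$, the bracket is eventually at most $e^{-\kappa T/128}$. By (3.10),

$$Y_l/\rho_l\le\big(e^{-\kappa T/256}+o(1)\big)\,Y_n/\rho_n+O(1).$$

So $Y_n/\rho_n$ is bounded along consecutive blocks. Since $\mathbb E\|u_n\|\le Y_n$, the proof is complete. ∎

**Remark 3.7.** The step-size condition holds for $t_n=cn^{-\gamma}$ with $0<\gamma<1$, and for $t_n=c/n$ with $c\ge512/\kappa$. This gives (c).

## 4. Applications

The samples are independent throughout this section. Almost sure statements assume $(t_n)\in\ell^2\setminus\ell^1$, and rates assume the step sizes of Theorem 3.6.

### 4.1. Application 1 (the real line)

On $\mathbb R$, the set $M$ is the interval of medians. The first example of [6] has $\mu=\frac12(\delta_{-1}+\delta_1)$, so $u_n$ converges to a point of $M=[-1,1]$.

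If the limit is the minimizer $0$, then $u_N+\sum_{n\ge N}t_na_n=0$ for some $N$. The series is independent of $u_N$, and its law has no atoms. So the method misses the minimizer with probability one, which explains the observation in [6].

For $\mu=\frac23\delta_0+\frac13\delta_1$ and $p=2$, we have $\mathcal K_n=\frac13(\frac13-u_n)>0$ whenever $0<u_n<\frac13$. The sign condition of [6] fails there, while Theorem 3.4 gives $u_n\to0$.

### 4.2. Application 2 ($p$-Laplace)

Let $U$ be a bounded domain and $1<p<\infty$. Take $\mathcal X=W_0^{1,p}(U)$ with norm $\|\nabla u\|_{L^p}$, and

$$j(\xi,u)=\frac1p\int_U|\nabla(u+g(\xi))|^p\,dx,\qquad g(\xi)\in W^{1,p}_0(U).$$

This is (1.1) with $a=-g$. The space is strictly convex and has type $\min(p,2)$. So the SSD converges in norm almost surely for every law of $g$. At a regular balance point the expected error has exact order $t_n^{1/2}$ if $p\ge2$, and is $O(t_n^{1-1/p})$ if $p<2$.

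The limit is in general neither the minimizer nor the geometric median. Let $a$ be uniform on three functions $f_1,f_2,f_3$ of norm one with disjoint supports. Their centroid is equidistant from them, so it is a balance point, and it is the only one by Proposition 3.2. Minimizing the integrand of $\mathcal J$ pointwise gives the minimizer $u^*$. Thus

$$u_n\to\frac{f_1+f_2+f_3}3,\qquad u^*=\frac{f_1+f_2+f_3}{1+2^{1/(p-1)}} .$$

Since $u^*$ is also equidistant from the $f_i$, it satisfies the first-order condition for the geometric median too. The two points agree only for $p=2$.

### 4.3. Application 3 (Gaussian data)

Chada and Herbert recall the Monte Carlo rate of stochastic gradient descent in Hilbert spaces and leave a Banach space counterpart open. For (1.1) with Gaussian data, it holds with no condition on the space.

**Proposition 4.1.** *Let $a=m+\Lambda G$. Here $G$ is a strongly measurable centred Gaussian vector whose support has dimension at least two, and $\Lambda>0$ is independent of $G$ with $\mathbb E\Lambda^{-1}<\infty$. Then $u_n\to m$ almost surely and $\mathbb E\|u_n-m\|\asymp\sqrt{t_n}$. For $t_n=c/n$ with $c$ large, the error has order $n^{-1/2}$.*

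*Proof.* By symmetry $m\in M$. If the support of $G$ has dimension at least $d$, then $d$ functionals of $G$ have a nondegenerate joint normal law. So $\mathbb P(\|G\|\le r)\le Cr^d$, and $w<\infty$. The support is a linear space and meets the kernel of any functional nontrivially, so $\kappa>0$.

It remains to prove $\rho(k)=O(k^{-1/2})$. This is clear if the support is a plane. Otherwise $P_h:=\mathbb P(\|G\|\le2^{-h})\le C8^{-h}$.

Split $\zeta_i=s(G_i)$ according to whether $\|G_i\|>1$ or $2^{-h-1}<\|G_i\|\le2^{-h}$ for some $h\ge0$. By symmetry we may insert independent random signs, and the contraction principle [14] gives

$$k\rho(k)\le\sqrt k\,\mathbb E\|G\|+\sum_{h\ge0}2^{h+1}\,\mathbb E\Big\|\sum_{i\in I_h}G_i\Big\|,\qquad I_h=\{i\le k:\|G_i\|\le2^{-h}\}.$$

The Gaussian correlation inequality [19] states that $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$ for a centred Gaussian measure $\gamma$ and closed symmetric convex sets $A,B$. It extends from $\mathbb R^d$ to separable Banach spaces, since such sets are countable intersections of symmetric slabs.

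Hence, conditionally on $I_h=I$, the norm $\|\sum_{i\in I}G_i\|$ is stochastically at most $\sqrt{|I|}\,\|G\|$. The $h$-th expectation above is therefore at most $\sqrt{kP_h}\,\mathbb E\|G\|$. Finally, $\sum_h2^h\sqrt{P_h}<\infty$. ∎

By symmetry and convexity, $m$ minimizes $\mathcal J$ whenever $\mathcal J$ is finite. The proposition covers Karhunen–Loève fields with $C^1(\overline U)$ paths in the $W^{1,\infty}$ norm. It also covers heavy-tailed data that have no mean.

### 4.4. Application 4 (drift along the arc)

The hypothesis of Theorem 3.5 cannot be dropped.

**Proposition 4.2.** *For every $(t_n)\in\ell^2\setminus\ell^1$ there are a separable Banach space and a compactly supported law such that, with $u_1=0$, almost surely $u_n$ does not converge.*

*Proof.* Let $\eta_k=100^{-k}$, and let $N_k$ be integers chosen below. Write $|\cdot|$ for the norm of $\ell_1^{N_k}$. Let $\mathcal X$ consist of the pairs $(x,y)$ with $x\in\mathbb R$, $y^k\in\ell_1^{N_k}$ and $|y^k|\to0$, normed by

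$$\|(x,y)\|=\sup_{k\ge1}\big\{(1-\eta_k)|x|+|y^k|\big\}.$$

Let $\varepsilon$ be a uniform sign, and let $f^k$ be uniform on the signed basis vectors of $\ell_1^{N_k}$, all independent. Put $a=(\varepsilon,b)$, where $b^k=0.9\,\eta_kf^k$ if $\varepsilon=(-1)^k$, and $b^k=0$ otherwise. For $|x|\le1$,

$$r:=\|a-(x,y)\|=1-\varepsilon x+\delta,\qquad \delta=\sup_h\big\{|b^h-y^h|-\eta_h(1-\varepsilon x)\big\}\ge0. \tag{4.1}$$

The first coordinate of $s(a-(x,y))$ is $\varepsilon(1-\delta/r)$.

*The set $M$.* Let $y=0$. If $|x|\le0.1$, then $\delta=0$ and $(x,0)\in M$. If $0.1<|x|\le1$, then $\delta>0$ for exactly one value of $\varepsilon$, so $(x,0)\notin M$. The reflection $y\mapsto-y$ is an isometry of the arc $M$ with two fixed points, so it fixes all of $M$. Hence $M=[-0.1,0.1]\times\{0\}$.

*The dimensions.* Given $N_1,\dots,N_{k-1}$, make three choices in turn.

1. Choose $l_k\ge k$ so that, with probability at least $1-2^{-k}$, we have $|\sum_{i=i_1}^{i_2}t_ib_i^h|\le\eta_h/k$ for all $h<k$ and $l_k\le i_1\le i_2$. This is possible because these series converge almost surely.
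2. Choose $n_k<n_k'$ with $\tau_{n_k}-\tau_{l_k}\ge k$ and $\tau_{n_k'}-\tau_{n_k}\ge1/\eta_k$.
3. Choose $N_k$ so that, with probability at least $1-2^{-k}$, the vectors $f_i^k$ with $i\le n_k'$ have disjoint supports.

Almost surely the events in 1 and 3 occur for all large $k$, and $\sum t_n\varepsilon_n$ converges.

*Nonconvergence.* Suppose that $u_n=(x_n,y_n)$ converges. By Theorem 3.4 its limit is a point $(x_*,0)\in M$. We treat $x_*\ge0$ using large even $k$. The case $x_*\le0$ is symmetric, using odd $k$.

We have $r_n=1-\varepsilon_nx_*+o(1)$, so eventually $r_n\in[0.8,1.2]$. Put $\lambda_n=t_n/r_n$. Each $u_n$ is a linear combination of earlier samples, and eventually $\lambda_n\le1$. Hence $\sup_{n,h}|y_n^h|/\eta_h<\infty$. For $n_k\le n<n_k'$ we can write $u_n$ as a convex combination

$$u_n=\pi_{l_k-1}u_{l_k}+\sum_{l_k\le i<n}\pi_i\lambda_ia_i,\qquad \pi_i=\prod_{i<i'<n}(1-\lambda_{i'}),\qquad\pi_{l_k-1}\le e^{-k/1.2}.$$

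Three estimates follow as $k\to\infty$, uniformly in these $n$ and in $h$.

- For every $h$, $|y_n^h|\le(0.9+o(1))\eta_h$.
- For $h<k$, $|y_n^h|=o(\eta_h)$. Indeed $\lambda_ib_i^h=t_ib_i^h/(1-(-1)^hx_*)+o(\lambda_i\eta_h)$, and summation by parts bounds $|\sum\pi_it_ib_i^h|$ by $\eta_h/k$.
- For $h=k$, $|y_n^k|\ge(0.45-o(1))\eta_k$. Indeed the first coordinate shows that samples with $\varepsilon_i=1$ have total weight $(1+x_*)/2+o(1)$, and their supports are disjoint.

If $\varepsilon_n=1$, then $b_n^k$ and $y_n^k$ have disjoint supports. The term $h=k$ of (4.1) gives $\delta_n\ge0.3\,\eta_k$, so $\delta_n/r_n\ge0.25\,\eta_k$.

If $\varepsilon_n=-1$, the terms with $h\le k$ are negative and the others are at most $\eta_{k+1}$. So $\delta_n/r_n\le0.05\,\eta_k$.

In both cases

$$x_{n+1}-x_n\le(1-0.15\,\eta_k)\,t_n\varepsilon_n-0.1\,\eta_kt_n .$$

Summing gives $x_{n_k'}-x_{n_k}\le-0.1+o(1)$, which contradicts convergence. ∎

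## 5. Conclusion

For costs of the form (1.1), the SSD computes a median. This median exists in every Banach space, lies in the closed convex hull of the data, and stays bounded when any fraction below one half of the data is corrupted. In the regular case the method finds it as fast as the unit vectors towards the data obey the law of large numbers, and no faster.

Three questions remain open.

- For $p\ne2$, the $p$-Laplace problem with nonzero boundary data, which is the version simulated in [6], is not of the form (1.1). Neither is their control problem. Our results do not cover these.
- Theorem 3.6 excludes balance points that are not regular, such as atoms. The rate there is not determined.
- In Hilbert spaces the averaged iterates satisfy a central limit theorem [5]. It is natural to ask whether this holds at a regular balance point whenever $s(a-m)$ satisfies one.
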